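# Higher-Order Division of Labor and Storage Capacity of Two-Layer Neural Networks of Polynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of a classifier measures how many randomly labeled examples it can fit per weight. A replica calculation predicts that it stays bounded for wide fully connected two-layer networks when the input dimension $N$ diverges before the width $K$. We study the same model rigorously at widths $K=N^{\gamma+o(1)}$, for non-integer $\gamma>1$. The inputs are Gaussian, the hidden weights are normalized, the output weights are $\pm1$, and the derivative of the activation grows at most polynomially.

For every non-polynomial activation, we show that the hidden units can cancel all Hermite components of degree at most $\ell=\lceil\gamma\rceil$ at no cost in entropy per weight. We determine the zero-margin free entropy up to an explicit load, which is at least $(\frac12-o(1))\log_2\ell$ as $\ell\to\infty$. The capacity is therefore bounded uniformly in $N$ and $K$ only for polynomial activations. For ReLU and erf, we prove a matching upper bound in a range of small positive margins. The capacity at margin $\kappa\to0$, optimized over all ways of letting $N,K\to\infty$, is governed by the logarithm of the degree needed to approximate the activation by a polynomial. It is $(\frac23+o(1))\log_2(1/\kappa)$ for ReLU and of order $\log\log(1/\kappa)$ for erf.

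## 1 Introduction

### 1.1 Background and motivation

A perceptron stores two random labels per weight [1, 2]. For networks with a hidden layer, one would like to know how this number depends on the width and on the activation function.

Nishiyama and Ohzeki [3] addressed this question for the fully connected committee machine (FCM) by the replica method. They predicted that the capacity tends to a finite limit as the width grows. At zero margin, their replica symmetric (RS) values are $5.504$ for ReLU and $7.223$ for erf. They also found a *division of labor*: the overlap between distinct hidden units takes its most negative possible value. Their calculation sends the input dimension $N$ to infinity before the width $K$. However, hidden layers are often at least as wide as the input, and their experiments with erf depend visibly on $N/K$.

Our starting point is that their division of labor says exactly that the linear part of the network vanishes. This imposes $N$ conditions on $NK$ weights, so it costs no entropy per weight. Removing the part of degree $p$ imposes about $N^p$ conditions, and should be equally cheap once $K\gg N^{p-1}$. What remains of the activation then oscillates faster, so each weight vector can carry more information.

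In this study, we prove that this mechanism works and determine its effect on the capacity. We consider non-polynomial activations with polynomially bounded derivative, and write $\ell=\lceil\gamma\rceil$.

1. For $K=N^{\gamma+o(1)}$ with non-integer $\gamma>1$, we compute the zero-margin free entropy below an explicit load $\alpha_\ell\ge(\frac12-o(1))\log_2\ell$. In this range, almost all solutions give classifiers that are asymptotically uncorrelated with every polynomial of degree at most $\ell$.
2. Under a regularity condition satisfied by ReLU and erf, and for a range of small positive margins, the capacity at these widths is $(\frac12+o(1))\log_2\ell$ as $\ell\to\infty$.
3. We bound the best capacity over all diverging $N,K$ at small positive margin, from both sides, in terms of polynomial approximation of the activation. The bounds match to leading order when the approximation error decays as a power of the degree.

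### 1.2 Related works

Division of labor was first found for sign activations [4, 5]. Tree-like committee machines with generic activations were analyzed by the replica method in [6, 7, 8]. The one-step replica symmetry breaking bounds of [7] already suggest that a large RS capacity should be replaced by its logarithm. Networks with $K\propto N$ have been studied by non-rigorous methods in the teacher-student setting [9].

On the rigorous side, order $NK$ generic points can be fitted with threshold [10], ReLU [11] and smooth [12] activations when the weights are unconstrained. Gradient descent fits Gaussian data of this size up to logarithmic factors [13]. These constructions store a bounded number of labels per weight. Superlinear lower bounds on the VC dimension of threshold networks [14] use specially chosen inputs. A staircase in the exponent of the width is known for linearized networks [15], where it determines which degrees can be approximated. Here it determines which degrees can be cancelled.

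Our proofs borrow several known devices:

- the pigeonhole argument from the Prouhet–Tarry–Escott problem;
- second-order Poincaré inequalities [16, 17];
- Frieze's combination of a weak second-moment bound with concentration [18];
- the use of reserved coordinates to repair violated constraints, as in Kim and Roche [19].

### 1.3 Organization of this paper

Section 2 defines the model and states the results. Section 3 summarizes them and lists what remains open. Appendix A contains the proofs.

## 2 Analysis of the Solution Space

### 2.1 Setup

We use the model of [3], rescaled so that the weights are unit vectors. The width $K$ is even. Half of the output weights $v_k$ equal $+1$ and half equal $-1$. For $W=(w_1,\dots,w_K)\in(S^{N-1})^K$, let
$$s_W(x)=\frac1{\sqrt K}\sum_{k=1}^K v_k\,g(w_k\cdot x).$$
Throughout, **$g$ is locally Lipschitz and $|g'(z)|\le C(1+|z|)^C$ almost everywhere.**

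The dataset consists of $P=\lfloor\alpha NK\rfloor$ inputs $x^\mu\sim\mathsf N(0,I_N)$ and uniform labels $y^\mu\in\{\pm1\}$, all independent. We call $\alpha>0$ the load. A *solution with margin* $\kappa\ge0$ is a $W$ with $y^\mu s_W(x^\mu)>\kappa$ for all $\mu$. The Gardner volume $Z_\kappa$ is the measure of the set of solutions under the uniform probability measure $\pi$. "With high probability" (w.h.p.) means with probability tending to one as $N,K\to\infty$, with all other parameters fixed.

We write $\|\cdot\|_r$ for Gaussian $L^r$ norms, and $\Pi_{\le\ell}$ for the orthogonal projection onto polynomials of degree at most $\ell$. Expand $g=\sum_pg_ph_p$ in orthonormal Hermite polynomials, and write $g=g_{\le\ell}+g_{>\ell}$. For non-polynomial $g$ and $\ell\ge1$, define
$$\sigma_\ell^2=\sum_{p>\ell}g_p^2,\qquad \xi_\ell(q)=\frac1{\sigma_\ell^2}\sum_{p>\ell}g_p^2q^p,\qquad t_\ell=\inf_{0<q<1}\frac{-\log(1-q^2)}{2\xi_\ell(q)},\qquad\alpha_\ell=\frac{t_\ell}{\log2}.$$

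Let $G,G'$ be standard Gaussians with correlation $\rho$. Put $H(u)=\mathbb P(G>u)$, $H_\rho(u)=\mathbb P(G>u,G'>u)$ and
$$L(u)=\sup_{0<\rho\le1}\frac1\rho\log\frac{H_\rho(u)}{H(u)^2}.$$
We check in Appendix A.1 that $L$ is continuous, that $t_\ell\ge\frac12$, and that
$$L(0)=\log 2,\qquad\alpha_\ell\ge\frac12\log_2\frac{\ell}{4\log\ell}\quad(\ell\ge2).\tag{1}$$

An exponent $\gamma\ge1$ is *admissible* if it is not an integer, or if it is an integer and $g_{\gamma+1}=0$. We always put $\ell=\lceil\gamma\rceil$. For example, proportional width ($\gamma=1$) is admissible for every odd activation.

### 2.2 Free entropy

**Theorem 1.** *Let $g$ be non-polynomial, $\gamma$ admissible and $K=N^{\gamma+o(1)}$. Let $\kappa\ge0$ and $\alpha<t_\ell/L(\kappa/\sigma_\ell)$. Then for every $\varepsilon>0$, w.h.p.,*
$$\frac1{NK}\log Z_\kappa\ge\alpha\log H(\kappa/\sigma_\ell)-\varepsilon .$$
*In particular, solutions exist. If $\kappa=0$ and $\alpha<\alpha_\ell$, then $\frac1{NK}\log Z_0\to-\alpha\log2$ in probability.*

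The lower bound in (1) does not depend on $g$. An arbitrarily small non-polynomial component therefore suffices to make the capacity unbounded.

**Corollary 2.** *If $g$ is not a polynomial, then for every $\alpha$ there are $\gamma$ and $\kappa>0$ such that solutions with margin $\kappa$ exist w.h.p. at width $N^{\gamma+o(1)}$. If $g$ is a polynomial of degree $m\ge1$, $\alpha\ge1$ and $2^\alpha>8em\alpha$, then w.h.p. there is no solution, even at zero margin, however $N$ and $K$ diverge.*

### 2.3 Division of labor

Define the order parameters
$$\bar c_p=\frac1K\sum_{k\ne l}v_kv_l\,(w_k\cdot w_l)^p .$$
The component of $s_W$ of degree $p$ has squared norm $g_p^2(1+\bar c_p)$. The smallest possible value of $\bar c_p$ is $-1$, whereas independent weights give $\bar c_p\to0$. The prediction of [3] is $\bar c_1=-1$.

**Theorem 3.** *In the setting of Theorem 1, let $\kappa=0$ and $\alpha<\alpha_\ell$. For every $\varepsilon>0$ there is $c>0$ such that the following hold w.h.p.*

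*(a) A fraction at least $e^{-\varepsilon NK}$ of the solutions satisfy $|1+\bar c_p|\le\varepsilon$ for all $1\le p\le\ell$ with $g_p\ne0$.*

*(b) All but a fraction $e^{-cNK}$ of the solutions satisfy $\|\Pi_{\le\ell}\operatorname{sgn}s_W\|_2\le\varepsilon$.*

Thus solutions with division of labor up to order $\ell$ carry the whole free entropy. At the level of the classifier, almost every solution exhibits this cancellation.

### 2.4 Storage capacity

After the cancellation, the output has size $\sigma_\ell$. This is the natural unit for the margin at a given width.

**Theorem 4.** *Let $g$ be non-polynomial with $\xi_\ell'(1)=\ell^{1+o(1)}$ as $\ell\to\infty$. Let $\kappa_\ell=u_\ell\sigma_\ell$, where $u_\ell\to0$ and $u_\ell=\ell^{-o(1)}$. For every $\varepsilon>0$, every sufficiently large admissible $\gamma$, and $K=N^{\gamma+o(1)}$,*
$$\mathbb P(\text{a solution with margin }\kappa_\ell\text{ exists})\to\begin{cases}1&\text{if }\alpha<(\frac12-\varepsilon)\log_2\ell,\\[2pt]0&\text{if }\alpha>(\frac12+\varepsilon)\log_2\ell.\end{cases}$$

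To leading order, the capacity in this regime is $\frac12\log_2(\log K/\log N)$ for all such activations.

The dependence on $g$ appears when we fix the margin and optimize the width. Let $\alpha_*(\kappa)$ be the supremum of the loads at which solutions with margin $\kappa$ exist w.h.p. along *some* sequence $N,K\to\infty$. No relation between $N$ and $K$ is imposed. Let
$$D(t)=\min\{\ell\ge1:\sigma_\ell\le t\}$$
be the degree needed to approximate $g$ within $t$ in Gaussian $L^2$.

**Theorem 5.** *Let $g$ be non-polynomial and $0<\varepsilon<\frac12$. Put $D_\pm=D(\kappa^{1\pm\varepsilon})$. For all sufficiently small $\kappa>0$,*
$$\Big(\frac12-\varepsilon\Big)\log_2D_-\le\alpha_*(\kappa)\le(1+\varepsilon)\min\Big\{\log_2D_+,\ \frac12\log_2D_++\log_2\log\frac1\kappa\Big\}.$$
*Above the upper bound, w.h.p. there is no solution, along every sequence $N,K\to\infty$. Along sequences with $K\ge N^{D_+}$, the same is true as soon as $\alpha$ exceeds an absolute constant.*

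In particular, if $\sigma_\ell=\ell^{-\beta+o(1)}$, then
$$\alpha_*(\kappa)=\Big(\frac1{2\beta}+o(1)\Big)\log_2\frac1\kappa .$$
The last sentence of Theorem 5 shows that a network can be too wide. At a fixed small margin, the capacity is large at suitable polynomial widths and then falls below an absolute constant.

For ReLU, $\sum_pg_p^2q^p$ has second derivative $1/(2\pi\sqrt{1-q^2})$, so $g_p^2\asymp p^{-5/2}$ for even $p$ and $g_p=0$ for odd $p\ge3$. For erf, $\sum_pg_p^2q^p=\frac2\pi\arcsin\frac{2q}3$. In both cases $\xi_\ell'(1)\asymp\ell$, so Theorem 4 applies. Table 1 gives the consequences of Theorem 5.

*Table 1. Capacity optimized over the width, as $\kappa\to0$.*

| Activation | $\sigma_\ell$ | $\alpha_*(\kappa)$ |
|---|---|---|
| ReLU | $\asymp\ell^{-3/4}$ | $(\frac23+o(1))\log_2(1/\kappa)$ |
| erf | $\asymp\ell^{-3/4}(2/3)^{\ell/2}$ | between $\frac12-o(1)$ and $1+o(1)$ times $\log_2\log(1/\kappa)$ |
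| polynomial | eventually $0$ | bounded (Corollary 2) |

### 2.5 Comparison with the replica calculation

The formulas of [3] correspond to $\ell=1$. Their kernel $\lambda=q_{\rm eff}-\langle g'\rangle^2q$ is $\sigma_1^2\xi_1(q)$. Their free entropy in the permutation symmetric phase is $\alpha\log H(\kappa/\sigma_1)$, up to normalization of the volume. Their zero-margin RS capacity is $2\xi_1'(1)$.

For erf, Theorem 1 proves their zero-margin free entropy at proportional width for $\alpha<\alpha_1$. Corollary 2 does not contradict their finite capacity, because the order of limits is different. It shows that this finiteness cannot hold uniformly in $N$ and $K$. Replacing $\xi_1$ by $\xi_\ell$ in the RS formula would also be wrong in the regime of Theorem 4: it gives a capacity at least linear in $\ell$, whereas the true one is logarithmic.

## 3 Discussion

### 3.1 Summary of results

The division of labor found in [3] is the first member of a hierarchy. At an admissible width exponent $\gamma$, the hidden units can cancel every degree up to $\lceil\gamma\rceil$. This makes the capacity unbounded for every non-polynomial activation in our class, including analytic ones, even though the weights are normalized. At small positive margins, the mechanism is optimal to leading order in the settings of Theorem 4 and of power-law approximation in Theorem 5.

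### 3.2 Perspectives

Our upper bounds for non-polynomial activations need a positive margin, and we do not determine the zero-margin capacity. For erf, a factor of two remains in $\alpha_*(\kappa)$. The load $\alpha_\ell$ is a sufficient condition for the formula in Theorem 1 and is not claimed to be a transition point. We have also not proved that $\bar c_p\to-1$ for almost all solutions, which would strengthen Theorem 3.

At an integer exponent with $g_{\gamma+1}\ne0$, the component of degree $\gamma+1$ has dimension comparable to $NK$, and we expect a partial cancellation. This case includes ReLU at proportional width. Finally, our proofs give no efficient algorithm. It would be interesting to know whether gradient descent benefits from higher-order division of labor.

## Appendix A: Details of the proofs

### A.1 Preliminaries

Besides the inequalities of Hoeffding, McDiarmid, Paley–Zygmund and Marcinkiewicz–Zygmund, we use three published results. Their constants are absolute.

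**(T1)** [17] Let $F=(F_1,F_2)$ be a smooth centered function of a standard Gaussian vector, with derivatives up to order two in $L^4$ and invertible covariance $\Sigma$. Its Wasserstein-1 distance to $\mathsf N(0,\Sigma)$ is at most
$$C\|\Sigma^{-1}\|\,\|\Sigma\|^{1/2}\sum_i\|\nabla^2F_i\|_4\sum_j\|\nabla F_j\|_4 ,$$
where matrices carry the operator norm.

**(T2)** [20] A family of $P\ge n$ real polynomials of degree at most $m$ in $n$ variables takes at most $(8emP/n)^n$ sign vectors in $\{-1,0,1\}^P$.

**(T3)** [21, Ch. 3] Let $\mathcal T\subset\mathbb R^P$ be bounded, let $z$ be standard Gaussian, and put $M=\sup_{b\in\mathcal T}|z\cdot b|$. Then $\mathbb EM\le C\operatorname{median}(M)$. Moreover, $\mathcal T$ is covered by $\exp(C(\mathbb EM)^2/\varrho^2)$ Euclidean balls of radius $\varrho$ (Sudakov's inequality).

For unit vectors $w,w'$ and $f=\sum f_ph_p$, we have $\mathbb E f(w\cdot x)f(w'\cdot x)=\sum f_p^2(w\cdot w')^p$. Since $1-q^p\le p(1-q)$,
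$$\|f(w\cdot x)-f(w'\cdot x)\|_2\le\|f'\|_2\,|w-w'|.\tag{2}$$
For $\delta\le2$, every subset of $S^{N-1}$ contains a $\delta$-net of size at most $(4/\delta)^N$. For uniform $w$ and fixed $w'$, $\mathbb P(|w\cdot w'|>q)\le2e^{-Nq^2/2}$.

*Properties of $L$.* For $|\rho|<1$, $\partial_\rho H_\rho(u)$ is the bivariate Gaussian density at $(u,u)$. The ratio defining $L$ therefore extends continuously to $\rho\in[0,1]$, so $L$ is continuous. Also $H_\rho$ increases with $\rho$, which gives
$$H_\rho(u)\le H(u)^2e^{L(u)\max(\rho,0)}.\tag{3}$$

At $u=0$, we have $H_\rho/H^2=1+\frac2\pi\arcsin\rho\le1+\frac2\pi\rho+(1-\frac2\pi)\rho^3$. The function
$$\frac{2^\rho-1}\rho-\frac2\pi-\Big(1-\frac2\pi\Big)\rho^2$$
is concave on $[0,1]$, because its first term has second derivative at most $\frac23(\log2)^3$. It is positive at $0$ and vanishes at $1$. Hence $H_\rho/H^2\le2^\rho$, with equality at $\rho=1$, and $L(0)=\log2$.

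*Bounds on $t_\ell$.* The ratio defining $t_\ell$ is at least $\frac12q^{1-\ell}\ge\frac12$. Let $\ell\ge2$. If $1-q>2\log\ell/\ell$, this bound is at least $\ell/2$. Otherwise the ratio is at least $-\frac12\log(1-q^2)\ge\frac12\log(\ell/(4\log\ell))$. This proves (1).

### A.2 Regular half-networks

Fix a non-polynomial $g$ and an admissible $\gamma$. Write $\sigma=\sigma_\ell$ and $\xi=\xi_\ell$. Let $p_0$ be the least $p>\ell$ with $g_p\ne0$. Admissibility gives $\ell-1<\gamma<p_0-1$, and in particular $p_0\ge3$.

Choose $0<\omega<\frac1{10}$ with $\ell-1+2\omega\le\gamma\le p_0-1-2\omega$. The estimates of A.2–A.4 hold for large $N$, uniformly in the window
$$\gamma-\omega\le\log K/\log N\le\gamma+\omega.\tag{4}$$
In A.2–A.5, the constants $c,C>0$ may depend on $g,\gamma$, the load and the margin. Only $C_r$ depends on a moment order $r$.

Put $\theta=N^{-\omega/10}$ and $d=\binom{N+\ell}{\ell}$. Then
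$$K\ge N^{0.9},\qquad KN^{1-p_0}\le\theta^2,\qquad d\log N\le\theta^9NK.\tag{5}$$
Let $\xi^\theta(q)$ be $\xi$ evaluated at the point of $[-\theta,\theta]$ nearest to $q$. Since $p_0\ge3$,
$$|\xi^\theta(q)|\le\min(|q|^{p_0},\theta q^2),\qquad|\xi(q)-\xi^\theta(q)|\le\xi(|q|)\,\mathbf 1\{|q|>\theta\}.\tag{6}$$

For $U=(u_1,\dots,u_{K/2})$, define
$$f_U(x)=K^{-1/2}\sum_k\big(g(u_k\cdot x)-\mathbb E_ug(u\cdot x)\big),$$
where $u$ is uniform on the sphere. This function has Gaussian mean zero. If $U^\pm$ are the two halves of $W$, then $s_W=f_{U^+}-f_{U^-}$.

Let $\tilde g$ be the convolution of $g$ with a smooth compactly supported mollifier of width $\tau=N^{-1/8}$, and define $\tilde f_U$ from $\tilde g$ in the same way. We call $U$ *regular* if:

- **(R1)** $|u_k\cdot u_l|\le\theta^3$ for $k\ne l$.
- **(R2)** $\big|\sum_k(\xi^\theta(u_k\cdot w)-\mathbb E_u\xi^\theta(u\cdot w))\big|\le\theta^{1/2}$ for every unit vector $w$.
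- **(R3)** $\|f_U\|_r\le C_r$ for all integers $r\ge2$.
- **(R4)** $\|f_U-\tilde f_U\|_2+\|\nabla^2\tilde f_U\|_4\le CN^{-1/10}$ and $\|\nabla\tilde f_U\|_4\le C$.

**Lemma 6.** *With suitable constants, a uniformly random $U$ is regular with probability at least $\frac12$.*

*Proof.* (R1) holds w.h.p. by a union bound.

For (R2), fix $w$. Put $q=u\cdot w$, $X=\xi^\theta(q)$ and $\lambda=N/(8\theta)$. By (6),
$$\mathbb E[X^2e^{\lambda|X|}]\le\mathbb E[q^{2p_0}e^{Nq^2/8}]\le CN^{-p_0},$$
so $\log\mathbb Ee^{\pm\lambda(X-\mathbb EX)}\le C\lambda^2N^{-p_0}$. By (5), the sum in (R2) exceeds $\theta^{1/2}/2$ in absolute value with probability at most $2\exp(-N\theta^{-1/2}/16+CN)$. The sum is $K$-Lipschitz in $w$, so a union bound over a net of size $e^{CN\log N}$ gives (R2) w.h.p.

For fixed $x$, $f_U(x)$ is a normalized sum of independent centered variables. The Marcinkiewicz–Zygmund inequality, integrated over $x$, bounds $\mathbb E_U\|f_U\|_r^r$ by a constant depending on $r$. By Markov's inequality, we can choose $C_r$ so that the $r$-th condition in (R3) fails with probability at most $2^{-r}/10$.

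For (R4), the functions $|\tilde g-g|/\tau$, $|\tilde g'|$ and $\tau|\tilde g''|$ are bounded by a fixed polynomial. Independence gives $\mathbb E_U\|f_U-\tilde f_U\|_2^2\le C\tau^2$ and $\mathbb E_U\|\nabla\tilde f_U\|_4^4\le C$. Put $a_k=\tilde g''(u_k\cdot x)$. Symmetrization with random signs $\epsilon_k$ gives
$$\begin{aligned}\mathbb E_U\|\nabla^2\tilde f_U\|_4^4&\le\frac{16}{K^2}\,\mathbb E\operatorname{tr}\Big(\sum_k\epsilon_ka_ku_ku_k^{\mathsf T}\Big)^4\\&\le\frac{16}{K^2}\,\mathbb E\Big[\sum_ka_k^4+3\sum_{k\ne l}a_k^2a_l^2(u_k\cdot u_l)^2\Big]\le\frac C{\tau^4}\Big(\frac1K+\frac1N\Big).\end{aligned}$$
This is at most $CN^{-2/5}$. Markov's inequality finishes the proof. ∎

The next lemma controls the large overlaps that (R2) leaves out.

**Lemma 7.** *Let $z_k$ be at most $K$ unit vectors with $|z_k\cdot z_l|\le\theta^3$ for $k\ne l$. Put*
$$Y(w)=\sum_k\xi(|z_k\cdot w|)\,\mathbf 1\{|z_k\cdot w|>\theta\}.$$
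*Then $Y\le2$ on the sphere. For fixed $0<t<t_\ell$ and uniform $w$, we have $\mathbb Ee^{tNY(w)}\le e^{C\theta N}$.*

*Proof.* Let $q_k=|z_k\cdot w|$ and $S=\{k:q_k>\theta\}$. Let $R_S$ be the squared length of the projection of $w$ onto the span of $(z_k)_{k\in S}$. The Gram matrix of these vectors has norm at most $1+|S|\theta^3$, so
$$|S|\theta^2\le\sum_{k\in S}q_k^2\le(1+|S|\theta^3)R_S .$$
Hence $|S|\le2\theta^{-2}$, and the numbers $q_k'=q_k/\sqrt{1+2\theta}$ satisfy $\sum_Sq_k'^2\le R_S$. All powers in $\xi$ are at least two. Therefore $\sum_S\xi(q_k')\le\xi(\sqrt{R_S})$ and $\xi(q_k)-\xi(q_k')\le\theta q_k^2\xi'(1)$. It follows that $Y\le\xi(\sqrt{R_S})+C\theta\le2$.

For a fixed set $S$ of size $1\le m\le2\theta^{-2}$, the variable $R_S$ has the $\mathrm{Beta}(\frac m2,\frac{N-m}2)$ law. With $\beta=t/t_\ell<1$, the definition of $t_\ell$ gives
$$\mathbb Ee^{tN\xi(\sqrt{R_S})}\le\mathbb E(1-R_S)^{-\beta N/2}=\frac{\mathrm B(\frac m2,\frac{N-m-\beta N}2)}{\mathrm B(\frac m2,\frac{N-m}2)}\le C^m.$$
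Summing over $S$ costs a factor $(CK)^{2\theta^{-2}}\le e^{\theta N}$. ∎

### A.3 Cancellation of the low degrees

**Proposition 8.** *There is a deterministic set $\mathcal A$ of networks with $\pi(\mathcal A)\ge e^{-\theta NK}$ and the following properties. Let $\rho(W,W')$ denote the correlation coefficient of $s_W(x)$ and $s_{W'}(x)$.*

*(i) For $W\in\mathcal A$, we have $\|\Pi_{\le\ell}s_W\|_2\le1/N$ and $\|s_W\|_r\le2C_r$.*

*(ii) For fixed $0<t<t_\ell$ and every $W\in\mathcal A$,*
$$\int_{\mathcal A}e^{tNK\max(\rho(W,W'),0)}\,\pi(dW')\le e^{C\theta^{1/2}NK}.$$

*(iii) For $W,W'\in\mathcal A$ and $y=\pm1$,*
$$\mathbb P_x(ys_W>\kappa,\ ys_{W'}>\kappa)=H_{\rho(W,W')}(\kappa/\sigma)+O(N^{-c}).$$

*Proof.* For regular $U$, the polynomial $\Pi_{\le\ell}f_U$ lies in a ball of radius $C_2$ in a space of dimension $d$. Partition this ball into at most $(CN)^d$ cells of diameter at most $1/N$. By Lemma 6, the regular $U$ that fall in some one cell form a set $\mathcal C$ of measure at least $\frac12(CN)^{-d}$. Every $W\in\mathcal C\times\mathcal C$ satisfies (i), and $\pi(\mathcal C\times\mathcal C)\ge e^{-C\theta^9NK}$ by (5).

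Call a unit of $U^-$ *exceptional* if its overlap with some unit of $U^+$ exceeds $\theta^3$ in absolute value. Under $\pi$, the probability of more than $\theta K$ exceptional units is at most
$$2^K\big(Ke^{-N\theta^6/2}\big)^{\theta K}\le e^{-\theta^7NK/3}.$$
This is negligible compared with $\pi(\mathcal C\times\mathcal C)$. Let $\mathcal A$ consist of the $W\in\mathcal C\times\mathcal C$ with at most $\theta K$ exceptional units.

*Proof of (ii).* For $W,W'\in\mathcal A$,
$$\sigma^{-2}\,\mathbb E_x[s_Ws_{W'}]=\frac1K\sum_{k,l}v_kv_l\,\xi(w_k\cdot w_l')+O(N^{-2}).$$
Split $\xi=\xi^\theta+(\xi-\xi^\theta)$. By (R2), the first part contributes at most $2\theta^{1/2}$ in absolute value, because the means cancel between the two halves of $W$.

By (6), the second part involves only overlaps exceeding $\theta$ in absolute value. Lemma 7, applied to each half of $W'$, shows that the exceptional units of $W$ contribute at most $4\theta$ to it. If $W'=W$, every off-diagonal pair with such an overlap contains an exceptional unit. Hence $\|s_W\|_2^2=\sigma^2(1+O(\theta^{1/2}))$.

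The non-exceptional units of $W$ satisfy the hypothesis of Lemma 7. Denoting their function $Y$ by $Y_W$, we obtain
$$\rho(W,W')\le\frac1K\sum_lY_W(w_l')+C\theta^{1/2}.$$
The right side is nonnegative. After substituting it, extend the integral in (ii) to all $W'$. The integral factorizes, and Lemma 7 gives (ii).

*Proof of (iii).* Replace $f$ by $\tilde f$ in both networks, and add to each output an independent Gaussian of standard deviation $N^{-1/30}$. The covariance is then bounded, and its inverse has norm at most $N^{1/15}$. By (R4) and (T1), the modified pair is within Wasserstein distance $CN^{-1/30}$ of a Gaussian with the same covariance.

The modification is $O(N^{-c})$ in $L^2$. Two centered Gaussians in the plane are within Wasserstein distance $C\|\Sigma-\Sigma'\|^{1/2}$ of each other. Thus $(s_W,s_{W'})$ is within distance $O(N^{-c})$ of $\sigma(G,G')$, where $G,G'$ have correlation $\rho(W,W')$. Since $G$ and $G'$ have bounded densities, quadrant probabilities differ by at most a constant times the square root of this distance. ∎

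### A.4 Approximate storage

**Proposition 9.** *Let $\kappa\ge0$, $\alpha<t_\ell/L(\kappa/\sigma)$ and $\alpha NK/2\le P\le\alpha NK$. Fix arbitrary labels. Let $n(W)$ be the number of $\mu$ with $y^\mu s_W(x^\mu)\le\kappa$. Put*
$$\tilde Z=\int_{\mathcal A}N^{-n(W)}\,\pi(dW),$$
*and let $\langle\cdot\rangle$ be the corresponding Gibbs average. There is $c_0>0$ such that, with probability at least $1-1/N$,*
$$\log\tilde Z\ge P\log H(\kappa/\sigma)-PN^{-c_0},\qquad\big\langle\mathbf 1\{n(W)>PN^{-c_0}\}\big\rangle\le1/N.\tag{7}$$
*Moreover, $\mathbb E\langle|s_W(x^\mu)|^r\rangle\le(2C_r)^rN$ for all $\mu$ and all integers $r\ge2$.*

*Proof.* Write $H=H(\kappa/\sigma)$. Let $Z_{\mathcal A}\le\tilde Z$ be the volume of the solutions in $\mathcal A$. Proposition 8(iii) with $W'=W$ bounds its first moment. For the second moment, combine (iii), (3) and (ii) with $t=\alpha L(\kappa/\sigma)$. This gives
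$$\mathbb EZ_{\mathcal A}\ge H^Pe^{-PN^{-c}},\qquad\mathbb EZ_{\mathcal A}^2\le H^{2P}e^{PN^{-c}}.$$
After decreasing $c$ to a value below $\frac1{10}$, the Paley–Zygmund inequality yields
$$\mathbb P\big(\log\tilde Z\ge P\log H-PN^{-c}\big)\ge e^{-PN^{-c}}.$$

Changing one input changes $\log\tilde Z$ by at most $\log N$. McDiarmid's upper-tail bound therefore forces $\mathbb E\log\tilde Z\ge P\log H-2PN^{-c/2}\log N$. His lower-tail bound gives the first part of (7), with $c_0=c/3$ and failure probability at most $e^{-PN^{-c}}$.

Next,
$$\mathbb E\int_{\mathcal A}N^{-n}\mathbf 1\{n>PN^{-c_0}\}\,d\pi\le N^{-PN^{-c_0}/2}\big(H+CN^{-c}+N^{-1/2}\big)^P\le H^Pe^{-3PN^{-c_0}}.$$
Markov's inequality gives the second part of (7).

Finally, the Gibbs density is at most $N$ times the Gibbs density with pattern $\mu$ removed. The latter is independent of $x^\mu$, so Proposition 8(i) gives the moment bound. ∎

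### A.5 Exact storage: proofs of Theorems 1 and 3 and Corollary 2

*Proof of Theorem 1.* Condition on the labels. Choose $\kappa'>\kappa$ and $\alpha'\in(\alpha,2\alpha)$ with $\alpha'<t_\ell/L(\kappa'/\sigma)$. Let $c_0$ be the constant of Proposition 9 for $(\alpha',\kappa')$, and fix a small $0<a<c_0/10$.

Reserve $J=\lfloor N^{4a}\rfloor$ disjoint blocks. Each consists of $N_2=\lfloor N^{1-5a}\rfloor$ input coordinates and $K_2=2\lfloor KN^{-5a}/2\rfloor$ hidden units, half of each sign. The main block consists of the remaining $N_1\sim N$ coordinates and $K_1\sim K$ units. For small $a$, both $(N_1,K_1)$ and $(N_2,K_2)$ lie in the window (4). If each unit uses only the coordinates of its own block, then
$$s=\sqrt{K_1/K}\,s_0+\sqrt{K_2/K}\sum_{j=1}^Js_j,\tag{8}$$
where $s_0,\dots,s_J$ are the normalized outputs of the blocks.

*Step 1: the main block.* Apply Proposition 9 with margin $\kappa'$, using the moment bound for a large $r$. W.h.p., half of the Gibbs mass is on networks with at most $PN_1^{-c_0}$ violations and $\max_\mu|s_0(x^\mu)|\le N^a$. These networks have volume at least $\tilde Z/2$.

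There are only $e^{o(P)}$ possible sets of violations. Hence there are an index set $I$ with $|I|\le PN_1^{-c_0}$ and a set $\mathcal S$ of such networks, of volume at least $H(\kappa'/\sigma)^Pe^{-o(P)}$, whose violations all lie in $I$. Both depend only on the labels and the main coordinates, on which we now condition.

*Step 2: repair.* Put $\alpha_0=t_\ell/(2L(1))$ and $P_2=2\lfloor\alpha_0N_2K_2/2\rfloor$. Since $10a<c_0$, we have $P_2\ge2|I|$. In block $j$, take the patterns indexed by $I$ and add independent artificial Gaussian patterns until each label occurs $P_2/2$ times. Draw the weights of the block from the Gibbs measure of Proposition 9 for this dataset, with margin $\sigma$. Do this independently for each $j$.

For each $\mu$, the variables $X_j^\mu=y^\mu s_j(x^\mu)$ are independent in $j$ and have $L^r$ norms at most $2C_rN^{1/r}$. If $\mu\notin I$, they have mean zero, since the weights are independent of that pattern.

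If $\mu\in I$, then (7) and the exchangeability of equally labeled patterns give $\mathbb P(X_j^\mu\le\sigma)\le N^{-c}$. By the Cauchy–Schwarz inequality, for large $r$,
$$\mathbb EX_j^\mu\ge\sigma(1-N^{-c})-2C_rN^{1/r-c/2}\ge\sigma/2 .$$

Thus the second term of (8), multiplied by $y^\mu$, has mean zero outside $I$ and mean at least $cN^{3a/2}$ on $I$. By the Marcinkiewicz–Zygmund inequality, its fluctuation has $L^r$ norm $O(N^{-a/2+1/r})$. Taking $r$ large, we find that w.h.p. all $P$ fluctuations are below $(\kappa'-\kappa)/4$. Since $N^{3a/2}\gg N^a$, every member of $\mathcal S$, completed by these blocks, is a solution with margin $(\kappa+\kappa')/2$.

*Step 3: volume.* W.h.p. all inputs satisfy $|x^\mu|\le2\sqrt N$. Let $\zeta=N^{-C}$ with $C$ large. Moving each weight vector by at most $2\zeta$ changes all outputs by $o(1)$, so it preserves the margin $\kappa$.

For a uniform unit vector, the direction of its main component is uniform and independent of the length of its reserved component. That length is at most $\zeta$ with probability at least $e^{-CJN_2\log N}$. Each reserved unit lies within $\zeta$ of its prescribed value with probability at least $e^{-CN\log N}$. Therefore, w.h.p.,
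$$Z_\kappa\ge H(\kappa'/\sigma)^P\exp\big(-o(P)-C(KJN_2+JK_2N)\log N\big)=H(\kappa'/\sigma)^Pe^{-o(P)}.$$
Taking $\kappa'$ close to $\kappa$ proves the lower bound. For $\kappa=0$, averaging over the labels gives $\mathbb EZ_0\le2^{-P}$, and Markov's inequality gives the matching upper bound. ∎

*Proof of Corollary 2.* The first statement follows from Theorem 1, (1) and the continuity of $L$. For the second, (T2) shows that at most $(8em\alpha)^{NK}$ of the $2^P$ labelings can be stored. ∎

*Proof of Theorem 3.* (a) Consider the solutions just constructed. The functions $s_1,\dots,s_J$ are centered and depend on disjoint coordinates, so the second term of (8) has squared $L^2$ norm $O(JK_2/K)=o(1)$. By (2), the perturbation in Step 3 is also $o(1)$ in $L^2$. Proposition 8(i) now gives
$$\sum_{1\le p\le\ell}g_p^2(1+\bar c_p)=\|\Pi_{\le\ell}s_W\|_2^2=o(1).$$
Comparing their volume with the upper bound on $Z_0$ proves (a).

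(b) Take a $\frac12$-net, of size at most $5^d$, of the unit sphere of polynomials of degree at most $\ell$. Truncate its members at $\pm4/\varepsilon$, which changes each by at most $\varepsilon/4$ in $L^1$. Call the resulting family $\mathcal Q$. Since $d=o(P)$, Hoeffding's inequality shows that the event
$$\mathcal E=\Big\{\frac1P\sum_\mu y^\mu\varphi(x^\mu)\le\frac\varepsilon8\ \text{ for all }\varphi\in\mathcal Q\Big\}$$
holds w.h.p.

Fix $W$ with $\|\Pi_{\le\ell}\operatorname{sgn}s_W\|_2>\varepsilon$. Some $\varphi\in\mathcal Q$ has $\mathbb E[\varphi\operatorname{sgn}s_W]\ge\varepsilon/4$. If $W$ is a solution and $\mathcal E$ holds, the empirical mean of $\varphi\operatorname{sgn}s_W$ is at most $\varepsilon/8$. The latter event depends only on the inputs and has probability at most $e^{-cP}$, with $c=c(\varepsilon)$. Given the inputs, $W$ is a solution with probability at most $2^{-P}$.

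On $\mathcal E$, the expected volume of such solutions is therefore at most $2^{-P}e^{-cP}$. Markov's inequality and Theorem 1 prove (b). ∎

### A.6 A counting lemma

We now allow $N,K\to\infty$ in any manner. For unit vectors $\bar w,w$ with $|w-\bar w|\le\delta\le2$, consider a decomposition
$$g(w\cdot x)=A(\bar w,w,x)+R(\bar w,w,x),\qquad R(\bar w,w,x)=\phi(\bar w\cdot x,\,w\cdot x,\,\bar w\cdot w).$$
Here $\phi$ is a fixed locally Lipschitz function with polynomially bounded gradient. Assume that, for fixed $\eta>0$ and $\Lambda\ge\eta/\delta$,
$$\|R(\bar w,w,\cdot)\|_2\le\eta,\qquad\|R(\bar w,w,\cdot)-R(\bar w,w',\cdot)\|_2\le\Lambda|w-w'|$$
whenever $w,w'$ lie within $\delta$ of $\bar w$. Let $\mathsf M$ bound the number of sign vectors of
$$\Big(b_\mu+K^{-1/2}\sum_kv_kA(\bar w_k,w_k,x^\mu)\Big)_{\mu\le P}\tag{9}$$
as $W$ varies, for every fixed choice of $b\in\mathbb R^P$, the centers $\bar w_k$ and the inputs. Write $\operatorname{ent}$ for the binary entropy in bits.

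**Lemma 10.** *Suppose that $\eta\sqrt{\log(4\Lambda/\eta)}\le\kappa$, $0<\epsilon<\frac14$, $\alpha\ge3/\epsilon$ and*
$$\alpha\,(1-\operatorname{ent}(2\epsilon))>\log_2\frac4\delta+\frac{C_0}\epsilon+\limsup\frac{\log_2\mathsf M}{NK},\tag{10}$$
*where $C_0$ is an absolute constant. Then w.h.p. there is no solution with margin $\kappa$.*

*Proof.* In this proof, $C$ denotes absolute constants.

*Step 1: truncation.* Put $T=\log K$. Suppose that some unit vector $w$ has $|w\cdot x^\mu|>T$ for $N$ patterns. Then an $N\times N$ submatrix of the data has norm greater than $T\sqrt N$. This has probability at most $(e\alpha K)^Ne^{-(T-2)^2N/2}\to0$.

Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-T,T]$ and zero outside $[-T-1,T+1]$. Put $\hat R=R\,\chi(\bar w\cdot x)\chi(w\cdot x)$. For some $B=(\log K)^{O(1)}$,
$$|\hat R|\le B,\qquad|\hat R(\bar w,w,x)-\hat R(\bar w,w',x)|\le B\big(|(w-w')\cdot x|+|w-w'|\big).\tag{11}$$
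Also $\|\hat R\|_2\le\eta$, and $\hat R$ is $2\Lambda$-Lipschitz in $w$ as a map into $L^2$ for large $K$. Indeed, by Hölder's inequality, the extra term coming from $\chi$ is at most
$$\|R\|_6\,\|(w-w')\cdot x\|_6\,(4H(T))^{1/6}=o(1)\,|w-w'|.$$

*Step 2: chaining for one unit.* Let $\mathcal N$ be a $\delta$-net of the sphere of size at most $(4/\delta)^N$, and let $z_\mu$ be independent standard Gaussians. We claim that w.h.p.
$$\sup_{\bar w\in\mathcal N,\ |w-\bar w|\le\delta}\Big|\sum_\mu z_\mu\hat R(\bar w,w,x^\mu)\Big|\le C\kappa\sqrt{NP}.\tag{12}$$

In each cap, take nets of mesh $\delta_j=2^{-j}\eta/\Lambda$, for $j$ from $0$ up to the first index with $\delta_j\le1/K$. Telescope along these nets. At level $j$ there are at most $(4/\delta_j)^{3N}$ terms, namely values for $j=0$ and increments for $j\ge1$. Each term is a sum of $P$ independent copies of a symmetric variable $X$ with $\|X\|_2\le C\Lambda\delta_j$ and subexponential norm $\|X\|_{\psi_1}=O(B\delta_j)$.

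When $\lambda\|X\|_{\psi_1}$ is small,
$$\log\mathbb Ee^{\lambda X}\le\tfrac12\lambda^2\|X\|_2^2+C\lambda^3\|X\|_{\psi_1}^3 .$$
Choose $\lambda=(\Lambda\delta_j)^{-1}\sqrt{N\log(4/\delta_j)/P}$. Since $P/N\asymp K$ and $B=(\log K)^{O(1)}$, this bound applies, and its cubic term is $o(\lambda^2\Lambda^2\delta_j^2)$ uniformly in $j$. Each term therefore exceeds $C\Lambda\delta_j\sqrt{NP\log(4/\delta_j)}$ in absolute value with probability at most $2(4/\delta_j)^{-4N}$. By a union bound, w.h.p. all levels together contribute at most $C\eta\sqrt{NP\log(4\Lambda/\eta)}$.

W.h.p. both $|z|$ and the norm of the data matrix are at most $2\sqrt P$. By (11), the remainder after the last level is then $O(BP/K)=o(\sqrt{NP})$. This proves (12).

*Step 3: counting.* With high probability over the inputs, (12) bounds the median over $z$ of the supremum. By (T3), it also bounds the mean, up to a constant. Consequently, the set of all vectors
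$$\Big(K^{-1/2}\sum_kv_k\hat R(\bar w_k,w_k,x^\mu)\Big)_{\mu\le P}$$
has $\mathbb EM\le C\kappa\sqrt{NKP}$ in the notation of (T3). It is therefore covered by $e^{CNK/\epsilon}$ balls of radius $\kappa\sqrt{\epsilon P}$.

Let $W$ store a labeling $y$ with margin $\kappa$. Choose centers $\bar w_k\in\mathcal N$ within $\delta$ of $w_k$, and let $b$ be the center of a ball containing the corresponding vector. By Step 1, truncation affects at most $2NK\le\epsilon P$ patterns. Replacing the vector by $b$ changes at most $\epsilon P$ coordinates by more than $\kappa$. So $y$ agrees with the signs of (9) outside at most $2\epsilon P$ coordinates.

The number of labelings that can be stored is thus at most
$$(4/\delta)^{NK}\,e^{CNK/\epsilon}\,\mathsf M\,2^{P\operatorname{ent}(2\epsilon)}.$$
By (10), this is $o(2^P)$. The labels are uniform and independent of the inputs, which proves the lemma. ∎

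### A.7 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Existence follows from Theorem 1 and (1), because $L(u_\ell)\to\log2$.

For non-existence, take
$$A=g_{\le\ell}(w\cdot x)+g_{>\ell}(\bar w\cdot x),\qquad\delta=\ell^{-(1+\varepsilon)/2}.$$
By (2), we may use $\Lambda=\sigma_\ell\sqrt{\xi_\ell'(1)}$ and $\eta=\Lambda\delta$. For large $\ell$,
$$\eta\sqrt{\log(4\Lambda/\eta)}=\sigma_\ell\,\ell^{-\varepsilon/2+o(1)}\le\kappa_\ell .$$
With the centers fixed, (9) is an affine function of the $d=o(P)$ coefficients of a polynomial of degree at most $\ell$ in $x$. By (T2), we may take $\mathsf M=(8eP/d)^d=e^{o(P)}$. Lemma 10, with $\epsilon$ small in terms of $\varepsilon$ and then $\ell$ large, gives the result. ∎

*Proof of Theorem 5.* Since $g$ is not a polynomial, $D_\pm\to\infty$ as $\kappa\to0$.

*Lower bound.* Take $\ell=D_--1$ and $\gamma=\ell-\frac12$. Then $\kappa/\sigma_\ell\le\kappa^\varepsilon\to0$, so Theorem 1 and (1) give the bound.

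*First upper bound.* Write $D=D_+$. Take $A=g_{\le D}(w\cdot x)$, $\delta=2$, $\eta=\kappa^{1+\varepsilon}$ and $\Lambda=\|g'\|_2$. The margin condition of Lemma 10 holds for small $\kappa$. Applying (T2) in the weights gives $\mathsf M\le(8eD\alpha)^{NK}$. With $\epsilon$ small, (10) holds for all $\alpha\ge(1+\varepsilon)\log_2D$ once $D$ is large.

If $K\ge N^D$, the polynomials of degree at most $D$ in $x$ form a space of dimension $o(P)$. Applying (T2) in their coefficients gives $\mathsf M=e^{o(P)}$. With $\epsilon=\frac18$, condition (10) then holds above an absolute constant. This proves the last assertion of the theorem.

*Second upper bound.* Let $I_p$ be the linear isometry from symmetric $p$-tensors into $L^2$ that satisfies $I_p(w^{\otimes p})=h_p(w\cdot x)$ for unit $w$. Extend it complex-linearly, and define the polynomial map
$$\Psi(w)=\sum_{p\le D}g_pI_p(w^{\otimes p}),\qquad w\in\mathbb C^N .$$
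It equals $g_{\le D}(w\cdot x)$ on the real unit sphere, and $\|\Psi(w)\|_2^2=\sum_{p\le D}g_p^2|w|^{2p}$.

Put $\delta=D^{-1/2}$, and let $A$ be the Taylor polynomial of order $m$ of $\Psi$ at $\bar w$. It has degree at most $m$ in $w$. Since $I_p(w^{\otimes p})$ is a fixed polynomial in $w\cdot x$ and $w\cdot w$, on the sphere $A$ is a fixed polynomial in $\bar w\cdot x$, $w\cdot x$ and $\bar w\cdot w$. So $R$ has the required form.

Let $\Delta=w-\bar w$, so that $\bar w\cdot\Delta=-|\Delta|^2/2$. For complex $t$ with $|t|=2$,
$$|\bar w+t\Delta|^2=1+(4-\operatorname{Re}t)|\Delta|^2\le1+6/D .$$
Hence $\|\Psi(\bar w+t\Delta)\|_2\le e^3\|g\|_2$, and Cauchy's estimate gives $\|\Psi(w)-A\|_2\le e^3\|g\|_22^{-m}$. With a suitable $m=O(\log(1/\kappa))$, we may therefore take $\eta=2\kappa^{1+\varepsilon}$.

The Taylor term of order $j$ is
$$\sum_{j\le p\le D}g_p\binom pjI_p\big(\operatorname{Sym}(\bar w^{\otimes(p-j)}\otimes\Delta^{\otimes j})\big).$$
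As a map into $L^2$, it is $jD^j\|g\|_2$-Lipschitz on $|\Delta|\le1$. So we may take $\Lambda=\|g'\|_2+m^2D^m\|g\|_2$. Since $\sigma_\ell^2\le\|g'\|_2^2/\ell$, we have $\log D=O(\log(1/\kappa))$. It follows that
$$\eta\sqrt{\log(4\Lambda/\eta)}=O\big(\kappa^{1+\varepsilon}\log(1/\kappa)\big),$$
which is at most $\kappa$ for small $\kappa$.

Finally, (T2) gives $\mathsf M\le(8em\alpha)^{NK}$. The right side of (10) is then at most
$$\tfrac12\log_2D+\log_2\log(1/\kappa)+\log_2\alpha+O(1/\epsilon).$$
Choosing $\epsilon$ small and then $\kappa$ small proves the second upper bound. ∎
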